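# A Short Proof of Double Robust Statistical Inference for the Treatment Specific Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of van der Laan (2012) states that a targeted maximum likelihood estimator (TMLE) of the treatment specific mean that solves two additional score equations is asymptotically linear if either the outcome regression or the propensity score is consistently estimated. We give a short proof under the original hypotheses. Subtracting either additional score from the efficient influence curve returns the same curve with one nuisance parameter replaced. The TMLE is therefore, up to a negligible term, an ordinary augmented inverse probability weighted estimator in two different ways. For one of the two, the usual product remainder is exactly a signed sum of terms that the theorem assumes to be negligible, so no remainder has to be linearized. We also correct a sign in the printed influence curve and recover the two companion theorems for a consistently estimated propensity score.

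## 1 Introduction

Let $O_1,\dots,O_n$ be an i.i.d. sample from the distribution $P_0$ of $O=(W,A,Y)$, with covariates $W$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. We write $P_n$ for the empirical distribution and $Pf=\int f\,dP$. The outcome regression is $Q_0(W)=E_0(Y\mid A=1,W)$, the propensity score is $g_0(W)=E_0(A\mid W)>0$, and the target is $\psi_0=P_0Q_0$. An estimator $\psi_n$ is asymptotically linear with influence curve $IC$ if $\psi_n-\psi_0=(P_n-P_0)IC+o_P(1/\sqrt n)$.

For functions $Q$ and $g>0$ of $W$, put
$$\phi(Q,g)=Q+\frac Ag(Y-Q).$$
This is the uncentered efficient influence curve, and $P_n\phi(Q,g)$ is the augmented inverse probability weighted (AIPW) estimator (Robins et al., 1994). Whenever $\phi(Q,g)$ is integrable, conditioning on $W$ gives
$$P_0\phi(Q,g)-\psi_0=B(Q,g),\qquad B(Q,g)\equiv P_0(Q-Q_0)\frac{g-g_0}{g}.\tag{1}$$
A TMLE (van der Laan and Rubin, 2006) is a plug-in estimator $P_nQ_n$ whose fits $Q_n,g_n$ have been updated until it agrees with $P_n\phi(Q_n,g_n)$. When one fit is inconsistent, the remainder $B(Q_n,g_n)$ is of first order in the error of the other, and data adaptive fits generally destroy asymptotic linearity.

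Van der Laan (2012, Theorem 3; journal version 2014) restores asymptotic linearity by making the fits solve two more score equations. His proof expands $B(Q_n,g_n)$ around the limits of the fits, isolates two first order functionals, and shows that each is itself asymptotically linear. Benkeser et al. (2017), Díaz and van der Laan (2017) and Dukes et al. (2024) follow the same plan.

Our proof starts from the form of the two additional scores. For any functions $r$ and $s>0$ of $W$,
$$\begin{aligned}
\phi(Q,g)-\frac rg(A-g)&=\phi(Q+r,\,g),\\
\phi(Q,g)-\Big(\frac Ag-\frac As\Big)(Y-Q)&=\phi(Q,\,s).
\end{aligned}\tag{2}$$
Both identities are immediate from the definition of $\phi$. The subtracted terms are precisely the additional scores, with $r$ and $s$ given by certain fitted regressions $r_n$ and $s_n$. Thus the TMLE agrees with the AIPW estimator at $(Q_n+r_n,g_n)$ and also with the one at $(Q_n,s_n)$. We apply (1) to the first pair when $g_n$ is consistent and to the second when $Q_n$ is consistent. The first order quantity $B(Q_n,g_n)$ never enters.

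Section 2 states the main theorem and compares our argument with earlier ones. Section 3 treats the estimators that use only one additional score, and Section 4 is a discussion. The Appendix contains the proofs.

## 2 Double robust statistical inference for TMLE when either the outcome regression or the treatment mechanism is consistently fitted

The following is Theorem 3 of van der Laan (2012), with the sign correction explained in Section 2.1. We drop bars and stars, so that $Q_n,g_n$ are the final targeted fits, and we write $r,s$ for his $\bar Q^r,\bar g^r$. His conditions are read as they are used in his proof: $r_{0,n}$ conditions on the targeted fit, and in $R_5,R_6,R_7$ the last factor multiplies the whole preceding difference.

Fitted functions are held fixed under $P_0$ and $E_0$. Denominators are positive, but need not be bounded away from zero. An assumption on an expectation includes its existence, with probability tending to 1.

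**Theorem 1** *Let $Q,g$ be functions of $W$ with values in $[0,1]$, representing the limits of the fits $Q_n,g_n$.*

**Definitions:** *Let $H_Y(s,g)=\frac As\frac{s-g}{g}=\frac Ag-\frac As$, and*
$$\begin{aligned}
r_0&=E_0(Y-Q\mid A=1,g), & r_{0,n}&=E_0(Y-Q\mid A=1,g,g_n),\\
s_0&=E_0(A\mid g,Q), & s_{0,n}&=E_0(A\mid g,Q,Q_n).
\end{aligned}$$

**Targeted estimator:** *Given current fits $Q_n,g_n$, obtain $r_n$ by regressing $Y-Q_n$ on $g_n$ among the treated, and $s_n$ by regressing $A$ on $(g_n,Q_n)$. Update $g_n$ by a logistic fluctuation with covariate $r_n/g_n$, update $Q_n$ by one with covariates $A/g_n$ and $H_Y(s_n,g_n)$, and repeat. With the final fits, set $\psi_n=P_nQ_n$ and*
$$\begin{aligned}
D_n^*&=\phi(Q_n,g_n)-\psi_n, & D^*&=\phi(Q,g)-P_0Q,\\
D_{A,n}&=(r_n/g_n)(A-g_n), & D_A&=(r_0/g)(A-g),\\
D_{Y,n}&=H_Y(s_n,g_n)(Y-Q_n), & D_Y&=H_Y(s_0,g)(Y-Q).
\end{aligned}$$

**Equations solved:** *$P_nD_n^*$, $P_nD_{A,n}$ and $P_nD_{Y,n}$ are $o_P(1/\sqrt n)$.*

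**Empirical process condition:** *Some $P_0$-Donsker class contains $D_n^*,D_{A,n},D_{Y,n}$ with probability tending to 1.*

**Consistency condition:** *These three functions converge to $D^*,D_A,D_Y$, respectively, in $L^2(P_0)$ in probability, and either $g=g_0$ or $Q=Q_0$.*

**Second order conditions:** *Each of the following is $o_P(1/\sqrt n)$:*
$$\begin{aligned}
R_1&=P_0(A/g_n-A/g)(Q_n-Q),\\
R_2&=P_0(Q_n-Q_0)(g_n-g_0)(g_n-g)/(gg_n),\\
R_3&=P_0(Q_n-Q)(g_n-g)/g,\\
R_4&=P_0(r_{0,n}-r_0)(g_n-g)/g,\\
R_5&=P_0(r_n/g_n-r_0/g)(g_n-g),\\
R_6&=P_0\{H_Y(s_0,g)-H_Y(s_n,g_n)\}(Q-Q_n),\\
R_7&=P_0\{H_Y(s_{0,n},g)-H_Y(s_0,g)\}(Q-Q_n).
\end{aligned}$$

*Then*
$$\psi_n-\psi_0=(P_n-P_0)(D^*-D_A-D_Y)+o_P(1/\sqrt n).$$

The proof uses the algorithm only through the three equations it solves. It also gives slightly more than is stated. Given the other hypotheses, the seven second order conditions can be replaced by a single condition, which is necessary as well as sufficient:
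$$\begin{aligned}
-R_2+R_3-R_4+R_5&=o_P(1/\sqrt n)&&\text{if }g=g_0,\\
-R_1+R_6+R_7&=o_P(1/\sqrt n)&&\text{if }Q=Q_0.
\end{aligned}$$

### 2.1 The sign of $D_Y$

The 2012 statement prints $+D_Y$. Later work has the minus sign (see, e.g., Díaz and van der Laan, 2017, Theorem 2), and the following example shows that it is required.

Let $W$ be constant and let $A,Y$ be independent Bernoulli$(1/2)$ variables. Start from $g_n=1/4$ and the treated sample mean $Q_n=P_nAY/P_nA$. The fitted regressions are $r_n=0$ and $s_n=P_nA$. All three equations already hold exactly, so no updating occurs.

Here $g=1/4$, $Q=Q_0=1/2$ and $s_0=1/2$. The empirical process and consistency conditions hold because the sample space is finite and the fits converge. Also $R_6=O_P(1/n)$, and the other $R_j$ vanish. We have $D^*=4A(Y-\frac12)$, $D_A=0$ and $D_Y=2A(Y-\frac12)$. The treated sample mean has influence curve $2A(Y-\frac12)$, which is $D^*-D_Y$ and not $D^*+D_Y$.

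### 2.2 Comparison with earlier proofs

The original proof first expands the TMLE. It then changes the denominator of $B(Q_n,g_n)$, splits the result into four terms, and introduces the auxiliary functionals $P_0\{(Q-Q_0)/g\}g_n$ and $P_0\{(g-g_0)/g\}Q_n$. Each of these needs its own asymptotic linearity argument, with its own chain of remainders. Identity (2) removes this second layer. Our proof makes one asymptotic expansion, the usual one for an AIPW estimator, and then evaluates its remainder exactly.

The estimator, the regressions $r$ and $s$, and the device of conditioning jointly on a fit and its limit are all van der Laan's. The closest precedent for our argument is the discussion of the partially linear model in Dukes et al. (2024, Section 3.2 of the December 2022 preprint), which builds on Benkeser et al. (2017). After expanding the remainder, they observe that subtracting the appropriate additional score from the estimating function leaves a second order drift. We make this subtraction first and recognize the result as $\phi$, so that (1) supplies the drift without an expansion.

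Related ideas appear for other estimators. Bonvini et al. (2024) represent the AIPW remainder exactly through conditional expectations and estimate it by a U-statistic. L. van der Laan et al. (2024) obtain double robust inference by calibrating the fits inside an AIPW estimator. Propensity scores of the type $s_n$ are used directly by Cheng et al. (2017) and Benkeser et al. (2020).

## 3 Statistical inference for IPTW and TMLE when the treatment mechanism is consistently fitted

If $g_n$ is known to be consistent, only the first identity in (2) is needed. This gives Theorems 1 and 2 of van der Laan (2012), for the inverse probability of treatment weighted (IPTW) estimator and for the TMLE, each under its own conditions.

**Theorem 2** *Use the notation of Theorem 1 with $g=g_0$. Suppose that $P_nD_{A,n}=o_P(1/\sqrt n)$ and that $D_{A,n}$ satisfies the empirical process and consistency conditions.*

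**IPTW estimator:** *Take $Q_n=Q=0$ and $\psi_n=P_nAY/g_n$, and define $r_n$ so that $r_n/g_n$ is the covariate used to target $g_n$. Suppose that $AY/g_n$ satisfies the empirical process and consistency conditions with limit $AY/g_0$, and that $R_2,R_4,R_5$ are $o_P(1/\sqrt n)$. Then $\psi_n$ is asymptotically linear with influence curve $AY/g_0-\psi_0-D_A$.*

**TMLE:** *Take $\psi_n=P_nQ_n$. Suppose that $P_nD_n^*=o_P(1/\sqrt n)$, that $D_n^*$ satisfies the empirical process and consistency conditions, and that $R_1$, $R_5$ and*
$$R_4'=P_0(r_{0,n}/g_n-r_0/g_0)(g_n-g_0)$$
*are $o_P(1/\sqrt n)$. Then $\psi_n$ is asymptotically linear with influence curve $D^*-D_A$.*

The IPTW influence curve is printed in the 2012 paper with $+D_A$, so that sign must also be reversed.

### 3.1 A remark on the collaborative TMLE

Theorem 4 of van der Laan (2012) concerns a collaborative TMLE for which both limits may be wrong. Expansion (3) in the Appendix does not require either limit to be right. Under the score equations, empirical process condition and consistency condition of that theorem, it shows that the claimed influence curve $D^*-D_A$ is valid if and only if $B(Q_n+r_n,g_n)=o_P(1/\sqrt n)$.

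The conditions listed there for the final fits do not by themselves imply this. Let $W$ be uniform on $\{-1,0,1\}$ and let $A,Y$ be Bernoulli$(1/2)$, all independent. With $b=(W^2-2/3)/4$, specify the fits directly, for large $n$, as
$$g_n=s_n=\tfrac12+n^{-1/5}W,\qquad r_n=0,\qquad Q_n=b+\frac{P_nA(Y-b)/g_n}{P_nA/g_n}.$$
They solve both score equations and converge to $g=g_0$, $r_0=0$ and $Q=b+\frac12$. Each of the six second order terms of that theorem is zero, because its integrand vanishes or is odd in $W$. Yet
$$\psi_n-\psi_0=-\frac{P_0(b/g_n)}{P_0(1/g_n)}+O_P(1/\sqrt n)=-\{2/9+o_P(1)\}\,n^{-2/5}.$$
The term responsible here is $R_2$, which is absent from that list.

## 4 Discussion

The proof shows what the additional targeting achieves. There are two AIPW estimators, $P_n\phi(Q_n+r_n,g_n)$ and $P_n\phi(Q_n,s_n)$. The first has a second order remainder when the propensity score is consistently fitted, and the second when the outcome regression is. The three score equations force both to agree with the plug-in estimator up to $o_P(1/\sqrt n)$, so the analyst need not know which case holds.

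As in the original theorem, the second order conditions and the solution of the score equations are hypotheses. Verifying them for a particular learning algorithm is a separate problem.

## Appendix

We use one outside result, which the original proof also uses (van der Vaart, 1998, Lemma 19.24): if $f_n$ lies in a $P_0$-Donsker class with probability tending to 1 and $P_0(f_n-f)^2=o_P(1)$ for some $f\in L^2(P_0)$, then $(P_n-P_0)(f_n-f)=o_P(1/\sqrt n)$.

### Proof of Theorem 1.

Let $(D_n,D,B_n)$ be either
$$\big(D_{A,n},\,D_A,\,B(Q_n+r_n,g_n)\big)\qquad\text{or}\qquad\big(D_{Y,n},\,D_Y,\,B(Q_n,s_n)\big).$$
By (2) and (1), $P_0(D_n^*-D_n)=\psi_0-\psi_n+B_n$. By the equations solved, $P_n(D_n^*-D_n)=o_P(1/\sqrt n)$. Subtracting, and applying the quoted lemma to $D_n^*$ and $D_n$, gives
$$\psi_n-\psi_0=(P_n-P_0)(D^*-D)+B_n+o_P(1/\sqrt n).\tag{3}$$

**Case $Q=Q_0$:** Here $r_0=0$, so $D_A=0$. We take the second triple. Since $s_{0,n}=E_0(A\mid g,Q_0,Q_n)$, we have $P_0(Q_0-Q_n)=P_0(A/s_{0,n})(Q_0-Q_n)$. Hence
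$$B_n=P_0\Big(\frac A{s_n}-1\Big)(Q_0-Q_n)=P_0\Big(\frac A{s_n}-\frac A{s_{0,n}}\Big)(Q_0-Q_n)=-R_1+R_6+R_7,$$
where the last step uses
$$\frac A{s_n}-\frac A{s_{0,n}}=\Big(\frac A{g_n}-\frac Ag\Big)+H_Y(s_{0,n},g)-H_Y(s_n,g_n).$$

**Case $g=g_0$:** Here $s_0=g$, so $D_Y=0$. We take the first triple. Multiply the identity
$$\frac{Q_n+r_n-Q_0}{g_n}=(Q_n-Q_0)\Big(\frac1{g_n}-\frac1g\Big)+\frac{Q_n-Q}{g}-\frac{r_{0,n}-r_0}{g}+\Big(\frac{r_n}{g_n}-\frac{r_0}{g}\Big)+\frac{Q+r_{0,n}-Q_0}{g}$$
by $g_n-g_0$ and apply $P_0$. The last term is integrable because all the others are. Since $r_{0,n}=E_0(Q_0-Q\mid A=1,g_0,g_n)$, its mean is
$$P_0\,A\,(Q+r_{0,n}-Q_0)\,\frac{g_n-g_0}{g_0^2}=0.\tag{4}$$
What remains is $B_n=-R_2+R_3-R_4+R_5$.

In both cases $D=D_A+D_Y$ and $B_n=o_P(1/\sqrt n)$, so (3) is the assertion. $\square$

### Proof of Theorem 2.

Both estimators satisfy $P_nD_n^*=o_P(1/\sqrt n)$, and additive constants do not affect $P_n-P_0$. Therefore (3) holds with the first triple.

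For the IPTW estimator $R_3=0$, so the computation above gives $B_n=-R_2-R_4+R_5$.

For the TMLE, multiply
$$\frac{Q_n+r_n-Q_0}{g_n}=\frac{Q_n-Q}{g_n}+\frac{r_n-r_{0,n}}{g_n}+\frac{Q+r_{0,n}-Q_0}{g_n}$$
by $g_n-g_0$ and apply $P_0$. The first term gives $-R_1$ and the second gives $R_5-R_4'$. The third vanishes as in (4), with $g_0g_n$ in place of $g_0^2$. Thus $B_n=o_P(1/\sqrt n)$ for both estimators. $\square$
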